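# The Power of Small Discretizations in Continuous-Time Service Network Design: LP Bounds, Holding Costs, and an Integrality Barrier

Claude

*Autonomous unpublished manuscript*

Dynamic discretization discovery (DDD) solves continuous-time service network design problems on small partially time-expanded networks. Its known convergence guarantees nevertheless allow it to build the full network, whose size is exponential in the input length. We determine what small networks can guarantee. For integer time data, a simple bisection rule reaches a fraction $1-\varepsilon$ of the linear programming (LP) bound of the complete time-indexed model in $O(n\nu(1+\rho)\varepsilon^{-1}\log H)$ iterations, without relaxing any deadline. Here $n$ is the number of terminals, $H$ is the horizon, $\nu$ bounds the number of visits of a shipment to a terminal, and $\rho$ measures holding rates times time flexibility relative to the LP bound. Without holding costs, $\nu=1$ and $\rho=0$, and we obtain a fully polynomial-time approximation scheme for this LP. The number of time points must in general grow linearly in $\rho$, and for unrestricted $\rho$ the LP bound is NP-hard to approximate within any constant factor. Finally, there are instances without holding costs on which every network of quasi-polynomial size, even when solved to integer optimality, proves at most $1+o(1)$ times the LP bound and only a vanishing fraction of the optimum.

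*Key words:* service network design; dynamic discretization discovery; holding costs; approximation schemes; lower bounds

## 1. Introduction

Consolidation carriers reduce their costs by loading several shipments onto one vehicle, which requires routes and dispatch times to be planned together. The continuous-time service network design problem (CTSNDP) of Boland et al. (2017) models this task. Shu et al. (2023) added a cost for waiting at terminals, and we follow them in calling that problem the CTSNDP-HC.

An instance has a flat network $\mathcal D=(\mathcal N,\mathcal A)$ with $n$ nodes and a set $\mathcal K$ of $K$ commodities. Arc $a$ has a positive integer travel time $\tau_a$. Each vehicle dispatched on it has capacity $u_a>0$ and costs $f_a\ge0$. Commodity $k$ consists of $q^k>0$ units that are released at node $o^k$ at time $e^k$ and are due at node $d^k\neq o^k$ by time $l^k$, both nonnegative integers. Each unit pays $c_a^k\ge0$ for traversing arc $a$ and $h_i^k\ge0$ per unit of time spent at node $i$. The task is to choose one timed path for each commodity, not necessarily elementary, so that the sum of vehicle, flow and holding costs is minimal. We write $z^*$ for this minimum and $H=1+\max_k l^k$ for the horizon. All data are rational and encoded in binary.

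### 1.1. Holding costs and time flexibility

A small example shows how holding costs affect the time resolution that a model needs. Two unit shipments must take the same final leg, on which a vehicle costs 1. Depending on its route, the first can reach that leg without waiting at any even time in $\{0,\dots,2M-1\}$, and the second at any odd time. If waiting costs $h\le 1$ per unit of time, the optimum is $1+h$.

A relaxation that fails to distinguish even one pair of times $2j$ and $2j+1$ returns the value 1. For $h=0$ this is harmless. For $h>0$ it takes $M$ time points to close the gap. The relevant quantity turns out to be the product of the holding rate and the time flexibility.

### 1.2. Complete versus partial discretizations

The *complete* time-indexed (TI) model has a copy of each node for every integer time. It is exact, and models of this kind are valued for their LP bounds, but its size is proportional to $H$. We denote its LP value by $z_{LP}$.

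DDD works instead with a relaxation on a few time points, and adds points until the lower bound is good enough. Experiments regularly end with a small fraction of the full network. The convergence proofs do not explain this, since they rest on the fact that only $nH$ points can ever be added. This leaves a basic question: *which bounds can be guaranteed with polynomially many time points, and how do holding costs change the answer?*

### 1.3. Contributions of this paper

Our results use two parameters, defined in §3. The *exposure ratio* $\rho$ bounds the sum over commodities of demand times holding rate times flexibility, divided by $z_{LP}$. The *visit bound* $\nu$ limits how often a commodity needs to enter one node. For the CTSNDP, $\rho=0$ and $\nu=1$.

- **Small discretizations reach the LP bound.** We add a bisection rule to the relaxation of Shu et al. (2023). It attains $(1-\varepsilon)z_{LP}$, together with a matching feasible fractional solution, in time polynomial in the input length, $\nu$, $\rho$ and $1/\varepsilon$ (Theorem 1).
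- **The number of points needed is independent of the horizon.** Some discretization with $O(n^2K\nu(1+\rho)/\varepsilon)$ points attains the same bound (Theorem 2).
- **The dependence on holding costs is necessary.** For $\varepsilon\le1/5$ and $\rho\ge40\varepsilon$, networks with $O(\log(\rho/\varepsilon))$ nodes can require $\Omega(K\rho/\varepsilon)$ points. For unrestricted $\rho$ and fixed $K\ge 2$, approximating $z_{LP}$ within a factor smaller than $K$ is NP-hard (Theorem 3).
- **In the worst case, small discretizations prove essentially nothing more.** There are CTSNDP instances of length $S$ on which every discretization with fewer than $2^{2^{c\sqrt{\log S}}}$ points, for a constant $c>0$, has an *integer* bound of at most $(1+o(1))z_{LP}$. That bound is only $o(z^*)$ (Theorem 4). No complexity assumption is used.

The paper is theoretical, and its positive results concern the LP bound rather than the NP-hard integer problem. We review earlier work in §2 and set up the models in §3. The algorithm and the upper bounds are in §4, the lower bounds in §5, and conclusions in §6. Proofs are collected in §EC.1.

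## 2. Related works

### 2.1. Dynamic discretization discovery and aggregation methods

Boland et al. (2017) introduced DDD for the CTSNDP, and Boland and Savelsbergh (2019) survey the approach. Later work developed a preliminary LP phase (Hewitt 2019), interval-based networks (Marshall et al. 2021), arc-dependent discretizations (Van Dyk and Koenemann 2023b) and stronger refinement rules (Shu et al. 2025). Shu et al. (2023) gave the relaxation for holding costs that we analyze. Their second refinement strategy already inserts halfway points, and they prove finite convergence. For a packet routing problem, Van Dyk and Koenemann (2023a) prove an iteration bound that is linear in the optimal makespan.

The size of the discretization has recently been studied directly. Wüllner and Helber (2026) prove that finding a smallest refinement that removes given conflicts is NP-hard. Helber et al. (2026) show that conflicts can be exponentially numerous, and they represent them in pseudo-polynomial space. These results concern the refinement step, whereas ours bound the number of points needed for a bound of given quality.

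Iterative aggregation has also been applied to other arc-flow models (Clautiaux et al. 2017). The closest work to our positive results is that of Yarkony et al. (2026). They recover the LP bound of arc-flow formulations for vehicle routing by merging and splitting states according to their dual potentials, and they prove finite convergence. We know of no earlier polynomial guarantee for the LP bound of the complete CTSNDP model, nor of a superpolynomial lower bound on discretization size at a constant optimality tolerance.

### 2.2. Approximation and coding techniques

Fleischer and Skutella (2007) approximate flows over time on condensed networks by stretching the horizon by a factor $1+\varepsilon$. Fleischer and Sethuraman (2005) approximate a fluid flow problem with holding costs. Stretching deadlines does not serve our purpose. If $K$ shipments on one long arc have consecutive release times and no slack, a tiny relative stretch can divide the cost by $K$.

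The proof of Theorem 2 combines dual error bounds for aggregation (Zipkin 1980) with the rounding of monotone functions used for constrained shortest paths and dynamic programs (Hassin 1992, Halman et al. 2009). Unlike those dynamic programs, our LP has exponentially many constraints that couple the commodities. The two-choice chains in Theorem 3 are a standard device (see, e.g., Klinz and Woeginger 2004). Theorem 4 borrows multilinear extensions and their restrictions to lines from the theory of probabilistic proofs (Babai et al. 1991, Arora et al. 1998). It uses only elementary facts about polynomials.

## 3. Modeling the CTSNDP-HC on full and partial time-expanded networks

All times in the models below are integers, and intervals denote sets of integers.

### 3.1. Time windows

Commodity $k$ may use a given set $\mathcal A^k\subseteq\mathcal A$ of arcs. As is implicit in the model of Shu et al. (2023), no such arc enters $o^k$ or leaves $d^k$. Let $\phi^k(i,j)$ be the least travel time from $i$ to $j$ in $\mathcal A^k$, and put

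$$\alpha_i^k=e^k+\phi^k(o^k,i),\qquad \beta_i^k=l^k-\phi^k(i,d^k),\qquad F^k=l^k-e^k-\phi^k(o^k,d^k).$$

We assume that the *flexibility* $F^k$ is nonnegative, so that the instance is feasible. Commodity $k$ can depart on $a=(i,j)$ only within the window $W_a^k=[\alpha_i^k,\beta_j^k-\tau_a]$. For this commodity we ignore arcs with empty windows and nodes with $\alpha^k_i>\beta^k_i$. The triangle inequality gives

$$W_a^k\subseteq[\alpha_i^k,\beta_i^k],\qquad W_a^k+\tau_a\subseteq[\alpha_j^k,\beta_j^k],\qquad \beta_i^k-\alpha_i^k\le F^k .$$

### 3.2. The complete time-indexed model

Let $x=(x^k)_k$ be the fractions of the commodities on one timed copy of arc $a$, and let $y$ be the number of vehicles. Let $\mathcal K_a^k$ be the set of commodities whose windows on $a$ are disjoint from $W_a^k$. Inequalities (6) and (25) of Shu et al. (2023) read

$$\sum_k \frac{q^k}{u_a}x^k\le y,\qquad \Big\lceil \frac{q^k}{u_a}\Big\rceil x^k+\sum_{k'\in\mathcal K_a^k}\frac{q^{k'}}{u_a}x^{k'}\le y\quad\text{for all }k\text{ with }a\in\mathcal A^k. \tag{1}$$

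Let $g_a(x)$ be the largest left-hand side in (1), and let $G_a(x)=f_ag_a(x)+\sum_kc_a^kq^kx^k$. Both functions are monotone, positively homogeneous and subadditive. Section 4 uses only that $g_a$ is the maximum of an explicit list of linear forms with nonnegative coefficients, so further valid inequalities of this type may be added.

Let $X=(X^k_{at})\ge0$ be supported on departure times $t\in W_a^k$. We write $\sum_{\mathrm{in}(i)}$ and $\sum_{\mathrm{out}(i)}$ for sums over all timed copies $(a,s)$ of the arcs entering and leaving $i$. The *inventory* of commodity $k$ at node $i$ between times $t$ and $t+1$ is

$$I_i^k(t)=b_i^k(t)+\sum_{\mathrm{in}(i):\,s+\tau_a\le t}X^k_{as}-\sum_{\mathrm{out}(i):\,s\le t}X^k_{as}, \tag{2}$$

where $b_i^k(t)=\mathbf 1[i=o^k,\,t\ge e^k]-\mathbf 1[i=d^k,\,t\ge l^k]$.

Call $X$ *balanced* if $I_i^k(H-1)=0$ for all $i$ and $k$. In that case $I_i^k$ vanishes outside $[\alpha_i^k,\beta_i^k)$. With $\chi_i^k=l^k\mathbf 1[i=d^k]-e^k\mathbf 1[i=o^k]$, summing (2) over $t$ gives

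$$\sum_tI_i^k(t)=\chi_i^k+\sum_{\mathrm{out}(i)}sX^k_{as}-\sum_{\mathrm{in}(i)}(s+\tau_a)X^k_{as}. \tag{3}$$

The cost of a balanced $X$ is the convex function

$$C(X)=\sum_{a,t}G_a(X_{at})+\sum_{k,i}q^kh_i^k\sum_tI_i^k(t).$$

A balanced $X$ is *feasible* if all inventories are nonnegative. Equivalently, each $X^k$ defines a unit flow from $(o^k,e^k)$ to $(d^k,l^k)$ in the fully time-expanded network. We define $z_{LP}$ as the least cost of a feasible $X$.

In the integer version, $X$ is integral and $g_a$ is rounded up. By Proposition 1 of Shu et al. (2023), when the time data are integers, every implementable choice of routes and consolidations has an optimal timing in integers. The integer version therefore has value $z^*$.

**The exposure ratio.** Let $h^k=\max_ih_i^k$ and $E=\sum_kq^kh^kF^k$. No solution pays more than $E$ for holding. An *exposure ratio* is any $\rho\ge0$ with $E\le\rho z_{LP}$.

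For example, suppose that $h^k\le\rho_1(c_a^k+f_a/u_a)/\tau_a$ and $F^k\le\rho_2\phi^k(o^k,d^k)$ for all $k$ and $a\in\mathcal A^k$. The first inequality in (1) then shows that $\rho=\rho_1\rho_2$ is valid. Thus $\rho$ is a constant if storing freight costs no more than moving it and flexibility is comparable to travel time.

**The visit bound.** A *visit bound* is a positive integer $\nu$ such that both versions of the model have an optimal solution with $\sum_{\mathrm{in}(i)}X^k_{as}\le\nu$ for all $i$ and $k$. We can take $\nu=1$ if $\mathcal D$ is acyclic. We can also take $\nu=1$ if holding is free, because closed subwalks can then be replaced by waiting. In general $\nu=1+\lfloor\max_kF^k/\tau_\circ\rfloor$ is valid, where $\tau_\circ$ is the least travel time of a directed cycle. This value does not depend on the unit of time.

### 3.3. The relaxation on a partial network

A *discretization* $\mathcal T$ assigns to each node $i$ a set $\mathcal T_i\subseteq[0,H)$. This set contains $0$, each $e^k$ with $o^k=i$, and each $l^k$ with $d^k=i$. The size of $\mathcal T$ is $|\mathcal T|=\sum_i|\mathcal T_i|$.

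For $s\in\mathcal T_i$, let $s^+$ be the next point of $\mathcal T_i$, or $H$ if there is none. We call $[s,s^+)$ a *cell*, and a *unit cell* if $s^+=s+1$. Let $\lfloor t\rfloor_i$ be the first point of the cell containing $t$. The partial network has holding arcs between consecutive copies of each node. For every $a=(i,j)$ and $s\in\mathcal T_i$ with $s+\tau_a<H$, it has a service arc from $(i,s)$ to $(j,\lfloor s+\tau_a\rfloor_j)$.

A variable $x^k_{as}\ge0$ exists if the cell $[s,s^+)$ meets $W_a^k$. The departure times that it represents lie between

$$\vartheta^k_{as}=\max\{s,\alpha_i^k\}\quad\text{and}\quad \xi^k_{as}=\begin{cases}s,&\text{if the cell is a unit cell},\\ \min\{s^+,\beta_j^k-\tau_a\},&\text{otherwise.}\end{cases}$$

With waiting times $w_i^k\ge0$, the relaxation $\mathrm R(\mathcal T)$ minimizes

$$\sum_{a,s}G_a(x_{as})+\sum_{k,i}q^kh_i^kw_i^k. \tag{4}$$

Each $x^k$ must extend, using holding arcs, to a unit flow from $(o^k,e^k)$ to $(d^k,l^k)$ in the partial network. In addition, for all $i$ and $k$,

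$$w_i^k\ge\chi_i^k+\sum_{\mathrm{out}(i)}\vartheta^k_{as}x^k_{as}-\sum_{\mathrm{in}(i)}(\xi^k_{as}+\tau_a)x^k_{as}, \tag{5}$$

$$w_i^k\le\chi_i^k+\sum_{\mathrm{out}(i)}\xi^k_{as}x^k_{as}-\sum_{\mathrm{in}(i)}(\vartheta^k_{as}+\tau_a)x^k_{as}, \tag{6}$$

$$\sum_jw_j^k=l^k-e^k-\sum_{a,s}\tau_ax^k_{as}, \tag{7}$$

$$\sum_{\mathrm{in}(i)}x^k_{as}\le\nu. \tag{8}$$

Let $z_R^{LP}(\mathcal T)$ be the optimal value. Let $z_R(\mathcal T)\ge z_R^{LP}(\mathcal T)$ be the value of the integer version, in which $x$ is integral and $g_a$ is rounded up. This is essentially the relaxation of Shu et al. (2023, §4.1), with (8) in place of their upper bounds on $x$. We need their validity argument in the following form.

**Lemma 1.** *Let $X$ be feasible, with $\sum_{\mathrm{in}(i)}X^k_{as}\le\nu$ for all $i$ and $k$. Then its* projection

$$x^k_{as}=\sum_{t\in[s,s^+)}X^k_{at},\qquad w_i^k=\sum_tI_i^k(t)$$

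*is feasible for $\mathrm R(\mathcal T)$. Consequently $z_R^{LP}(\mathcal T)\le z_{LP}$ and $z_R(\mathcal T)\le z^*$.*

*Proof.* See §EC.1.1. □

## 4. A DDD algorithm that reaches the LP bound

Call $\mathcal T$ *regular* if $\alpha_i^k\in\mathcal T_i$ for every commodity $k$ and every node $i$ that it can visit. Given a solution of $\mathrm R(\mathcal T)$, the *load* of commodity $k$ on a non-unit cell $[s,s^+)$ of node $i$ is the larger of its service inflow and service outflow at $(i,s)$. Unit cells have load zero. We write $\lambda_i^k(t)$ for the load on the cell containing $t$. By (8) and flow conservation, $\lambda_i^k(t)\le\nu$.

**Algorithm 1: DDD with bisection of loaded cells**

*Input:* an instance, a visit bound $\nu$, an exposure ratio $\rho$, and $\varepsilon\in(0,1)$.

1. Set $\theta=\varepsilon/(2n(1+2\rho))$ and $R=\big\lceil\nu\lceil\log_2H\rceil/\theta\big\rceil$. Let $\mathcal T$ be the smallest regular discretization.
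2. Repeat $R$ times:
   - (a) Solve the linear program $\mathrm R(\mathcal T)$.
   - (b) Split every cell $[s,s^+)$ on which some commodity has load greater than $\theta$, by adding the point $\lfloor(s+s^+)/2\rfloor$.
3. Let $LB$ be the largest value found in Step 2(a).
4. Minimize $C(X)$ over the feasible $X$ that leave each node $i$ only at times in $\mathcal T_i$. Return this solution, its cost $UB$, and $LB$.

A single iterate may be far from feasible, because short arcs let flow leave a node before it has arrived. However, a given instant can lie in a heavily loaded cell at most $\lceil\log_2H\rceil$ times. The *average* of the iterates is therefore nearly feasible at all instants simultaneously. The next two lemmas turn this observation into a bound.

### 4.1. Lifting a relaxed solution

The *lift* of $x$ is given by $X^k_{as}=x^k_{as}$ for the variables of $\mathrm R(\mathcal T)$, and is zero elsewhere. It keeps all departure times and consolidations, and restores the true travel times.

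**Lemma 2.** *Let $\mathcal T$ be regular, and let $(x,w)$ be feasible for $\mathrm R(\mathcal T)$ with value $z$ in (4). Its lift $X$ is balanced and satisfies*

$$I_i^k(t)\ge-\lambda_i^k(t)\quad\text{for all }k,i,t,\qquad\quad C(X)\le z+\sum_kq^kh^k\sum_i\sum_{t\in[\alpha_i^k,\beta_i^k)}\lambda_i^k(t).$$

*Proof.* See §EC.1.2. □

### 4.2. Computing a feasible fractional solution

Small negative inventories can be repaired cheaply, however often they occur.

**Lemma 3.** *Let $X$ be balanced, with all inventories at least $-\eta$, where $0\le\eta<1/n$. Then there is a feasible $X'\le X/(1-n\eta)$ with*

$$(1-n\eta)\,C(X')\le C(X)+n\eta E.$$

*Proof.* See §EC.1.3. □

### 4.3. Convergence

**Theorem 1.** *Algorithm 1 performs $O(n\nu(1+\rho)\varepsilon^{-1}\log H)$ iterations and uses $O(n^3K\nu^2(1+\rho)^2\varepsilon^{-2}\log H)$ time points. It returns a feasible fractional solution of the complete TI model and bounds satisfying*

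$$(1-\varepsilon)\,UB\le LB\le z_{LP}\le UB .$$

*Its running time is polynomial in the input length, $\nu$, $\rho$ and $1/\varepsilon$.*

The ratio $\rho$ need not be known, because $LB$ and $UB$ are valid bounds for any input value of $\rho$. One can try $\rho=1,2,4,\dots$ until $LB\ge(1-\varepsilon)UB$.

**Corollary 1.** *Without holding costs, the LP relaxation of the complete TI model has a fully polynomial-time approximation scheme that respects all release times and deadlines exactly.*

The rule can also be added to a conventional DDD algorithm.

**Corollary 2.** *Suppose that Step 2(a) solves the integer version of $\mathrm R(\mathcal T)$, and that any further time points may be added in each iteration. Then $(1-\varepsilon)z_{LP}\le LB\le z^*$ after $R$ iterations, and Step 2(b) contributes at most $2nK\nu$ points per iteration.*

*Proof.* The theorem and both corollaries are proved in §EC.1.4. □

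### 4.4. Discretizations of size independent of the horizon

The factor $\log H$ pays for locating the right time points. Fewer points suffice once an optimal dual solution is known.

**Theorem 2.** *For every instance with visit bound $\nu$ and exposure ratio $\rho$, and every $\varepsilon\in(0,1)$, there is a discretization with*

$$|\mathcal T|\le n+3nK\Big(\frac{n\nu(1+2\rho)}{\varepsilon}+1\Big)\qquad\text{and}\qquad z_R^{LP}(\mathcal T)\ge(1-\varepsilon)z_{LP}.$$

*Proof.* See §EC.1.5. □

The proof explains the role of holding costs. When waiting is free, the dual potential of a commodity at a node is monotone in time, so a few steps approximate it. Holding costs let the potential oscillate, and $q^kh^kF^k$ limits its total rise.

## 5. Limits of small discretizations

### 5.1. The effect of holding costs

**Theorem 3.** *The following hold on acyclic networks, with $\nu=1$.*

*(a) Let $0<\varepsilon\le1/5$, let $\rho\ge40\varepsilon$, and let $K$ be even. There is an instance with $K$ commodities, $O(\log(\rho/\varepsilon))$ nodes and exposure ratio $\rho$ such that $z_R(\mathcal T)<(1-\varepsilon)z_{LP}$ whenever $|\mathcal T|\le K\rho/(160\varepsilon)$.*

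*(b) For every fixed $K\ge2$ and unrestricted exposure ratio, it is NP-hard to distinguish $z_{LP}=1$ from $z_{LP}=K$, even if all $h_i^k\in\{0,1\}$.*

*Proof.* See §EC.1.6. □

For $\rho\ge1$, the instances in part (a) match Theorem 2 up to a factor $O(\log^2(\rho/\varepsilon))$. Part (b) does not depend on the choice of relaxation. Together with Corollary 1, it separates the two problems: unless P = NP, the LP bound can be approximated in polynomial time for the CTSNDP but not for the CTSNDP-HC.

### 5.2. A barrier for the integer relaxation

DDD algorithms usually solve $\mathrm R(\mathcal T)$ in integers and stop at a tolerance such as 1%. One might hope that polynomially many well-chosen points always suffice for this. They do not, even without holding costs.

**Theorem 4.** *Let $m\ge2$ and $r=2^m$. There is an instance of encoding length $2^{O(m^2)}$, with an acyclic network, unit demands and zero holding costs, such that every discretization with $|\mathcal T|<2^r$ satisfies*

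$$z_R(\mathcal T)\le\Big(1+\frac1r\Big)z_{LP}\qquad\text{and}\qquad z_R(\mathcal T)\le\frac3r\,z^*.$$

In the construction, a route encodes $r$ bits in the travel time of its first half and cancels them in its second half. There are $2^r$ possible times at the midpoint, so a small discretization is coarse near one of them. There it consolidates shipments whose true departure times differ. To consolidate them in reality, some shipments would need to gain slack by using different bits in the two halves. An error-correcting code makes this expensive.

**Points and lines.** Choose a prime $p$ with $8mr^8+2\le p\le16mr^8+4$. Put

$$L=p^{m-1},\qquad V=\{v\in\mathbb F_p^m: v_1\notin\{0,1\}\}.$$

List $\{0,1\}^m$ as $\zeta_1,\dots,\zeta_r$, and set $\zeta_{r+j}=\zeta_j$. The *lines of layer* $j\in[1,2r]$ are the $L$ maps

$$\ell(t)=\zeta_j+(t-\zeta_{j1})\,\omega\quad(t\in\mathbb F_p),\qquad\text{where }\omega\in\mathbb F_p^m\text{ and }\omega_1=1.$$

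The first coordinate of $\ell(t)$ is $t$. Every $v\in V$ lies on exactly one line $\ell_j(v)$ of layer $j$, and every line contains $p-2$ points of $V$. Layers $j$ and $r+j$ have the same lines.

**Label arcs.** A *label* of layer $j$ is a univariate polynomial $Q$ over $\mathbb F_p$ of degree at most $m$ with $Q(\zeta_{j1})\in\{0,1\}$. We call this value its *bit*. For each layer $j$, line $\ell$ and label $Q$, create an arc $(j,\ell,Q)$ with its own tail and head.

For $j\le r$, a label arc with bit $b$ has travel time $r(1+2^{j-1}b)$ in layer $j$, and $r(1+2^{j-1}(1-b))$ in layer $r+j$. The fixed cost is 1 in layer $r+1$ and $1/(2r^3)$ in every other layer.

**Connectors.** For each $v\in V$, create nodes $o_v$, $d_v$ and $(v,j,\sigma)$ for $j\in[1,2r-1]$ and $\sigma\in\mathbb F_p$. Give each label arc $(j,\ell_j(v),Q)$ two *connectors of $v$*:

- one into its tail, from $(v,j-1,Q(v_1))$, or from $o_v$ if $j=1$;
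- one out of its head, to $(v,j,Q(v_1))$, or to $d_v$ if $j=2r$.

Connectors have travel time $r$ and no fixed cost.

**Commodities.** Let $\Theta=r(6r+2^r-1)$. For each $v\in V$ and $e\in[0,r)$, commodity $(v,e)$ sends one unit from $o_v$ to $d_v$, with release time $e$ and deadline $e+\Theta$. It may use the connectors of $v$ and the label arcs $(j,\ell_j(v),Q)$. All capacities equal $K$, and all flow and holding costs are zero.

A route of $(v,e)$ is thus a sequence of labels $Q_1,\dots,Q_{2r}$ that all take the same value at $v_1$. If their bits are $b_1,\dots,b_{2r}$, its travel time is

$$\Theta+r\sum_{j=1}^r2^{j-1}(b_j-b_{r+j}). \tag{9}$$

**Lemma 4.** *The instance is feasible, and $z_R(\mathcal T)<(1+1/r)L$ whenever $|\mathcal T|<2^r$.*

**Lemma 5.** *The instance satisfies $z_{LP}\ge L$ and $z^*\ge rL/2$.*

*Proof.* See §EC.1.7 and §EC.1.8. Theorem 4 is deduced in §EC.1.9. □

The theorem remains true with strictly positive fixed and flow costs, and with commodity-dependent flow costs in place of the route restrictions (§EC.1.9).

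Its proof uses one property of the relaxation. Dispatches of a feasible schedule may be merged if they use the same arc, fall in the same cell and have overlapping windows. The conclusion therefore also covers the relaxation of Boland et al. (2017) and the arc-based relaxation in Helber et al. (2026, §3.1). For these relaxations, no refinement rule can guarantee a fixed optimality gap below 100% with quasi-polynomially many time points.

## 6. Conclusions

The LP bound of the complete TI model marks the worst-case reach of small discretizations. When the exposure ratio and the visit bound are polynomially bounded, a bisection rule approaches that bound in polynomial time. Solving the relaxations in integers does not, in the worst case, guarantee appreciably more. Holding costs enter through their product with time flexibility, and this dependence cannot be removed. This agrees with the observation of Shu et al. (2023) that flexible instances are harder to solve.

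Three questions remain. The lower bound in Theorem 4 exceeds every quasi-polynomial but is not exponential in the input length, and we do not know whether it can be made so. The theorem does not cover methods that add other cuts or that refine separately within a search tree; branch-and-refine (Gnegel and Fügenschuh 2020) is a natural setting in which to study this. Finally, the practical value of the bisection rule has yet to be tested.

## EC.1. Proofs of statements

When a single commodity is under discussion, we omit the index $k$ and write $\bar h$ for $h^k$.

### EC.1.1. Proof of Lemma 1

For $s\in\mathcal T_i$, put

$$J_i(s)=b_i(s)+\sum_{\mathrm{in}(i):\,s'+\tau_a<s^+}x_{as'}-\sum_{\mathrm{out}(i):\,s'\le s}x_{as'}. \tag{EC.1}$$

This is the flow that must use the holding arc leaving $(i,s)$. Hence $x$ extends to a unit flow in the partial network if and only if $J_i(s)\ge0$ everywhere, with equality at the last point of each $\mathcal T_i$. The function $b_i$ is constant on each cell, because release times and deadlines are time points.

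Let $x$ be the projection of $X$, and compare (EC.1) with (2) at $t=s^+-1$. The outflow terms are equal. The inflow term of (EC.1) is at least as large, because projection only moves departures earlier, and the inflow terms are equal when $s^+=H$. So $J_i(s)\ge I_i(s^+-1)\ge0$, and $J_i$ vanishes at the last point.

Every $t\in[s,s^+)\cap W_a$ satisfies $\vartheta_{as}\le t\le\xi_{as}$, so (3) implies (5) and (6). Summing (3) over $i$ gives (7), and (8) holds by assumption.

Projection preserves flow and holding costs. It does not increase vehicle costs, since $g_a$ and $\lceil g_a\rceil$ are subadditive. Applying it to optimal solutions that respect the visit bound proves the last claim. □

### EC.1.2. Proof of Lemma 2

Suppose that $x_{as}$ exists, with $a=(i,j)$. Its cell meets $W_a$, whose first element $\alpha_i$ is a time point. Thus $s\in W_a$ and $\vartheta_{as}=s$, so $X$ is supported on the windows. It is balanced because $I_i(H-1)$ equals $J_i$ at the last point of $\mathcal T_i$.

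For $t\in[s,s^+)$, equations (2) and (EC.1) give

$$I_i(t)=J_i(s)-\sum_{\mathrm{in}(i):\,t<s'+\tau_a<s^+}x_{as'}.$$

The sum is empty for a unit cell. Otherwise it is part of the service inflow at $(i,s)$. Since $J_i(s)\ge0$, we obtain $I_i(t)\ge-\lambda_i(t)$.

The terms $G_a$ are the same for $X$ and $x$. By (3), (5) and $\vartheta_{as}=s$,

$$\sum_tI_j(t)\le w_j+\sum_{\mathrm{in}(j)}(\xi_{as}-s)x_{as}. \tag{EC.2}$$

The holding cost of the commodity in $X$ therefore exceeds $\sum_jqh_jw_j$ by at most $q\bar h\sum_{a,s}(\xi_{as}-s)x_{as}$.

Group this last sum by the tail $i$ of $a$. The number $\xi_{as}-s$ is zero for a unit cell. Otherwise it counts the integers in $[s,\xi_{as})$, all of which lie in the cell and in $[\alpha_i,\beta_i)$. Hence

$$\sum_{\mathrm{out}(i)}(\xi_{as}-s)x_{as}\le\sum_{t\in[\alpha_i,\beta_i)}\lambda_i(t).$$

Summing over nodes and commodities completes the proof. □

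### EC.1.3. Proof of Lemma 3

Fix a commodity. In the fully time-expanded network, put flow $X_{at}$ on the service arcs. For $t\in[\alpha_i,\beta_i)$, put flow $I_i(t)+\eta\ge0$ on the holding arc from $(i,t)$ to $(i,t+1)$.

This flow has a main supply of 1 at $(o,e)$ and a main demand of 1 at $(d,l)$. For each node $i$, it also has an auxiliary supply of $\eta$ at $(i,\alpha_i)$ and an auxiliary demand of $\eta$ at $(i,\beta_i)$. Attach a separate source or sink for each supply and demand. The network is acyclic, so the flow decomposes into source-to-sink paths.

The auxiliary sinks absorb at most $n\eta$. Paths of total value at least $1-n\eta$ therefore join the main source to the main sink. Keep exactly this value and scale it by $1/(1-n\eta)$. The result is a feasible unit flow with

$$X'\le\frac{X}{1-n\eta},\qquad I'_i(t)\le\frac{I_i(t)+\eta}{1-n\eta}\quad\text{for }t\in[\alpha_i,\beta_i).$$

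Do this for every commodity. Since $G_a$ is monotone and homogeneous,

$$(1-n\eta)C(X')\le C(X)+\eta\sum_{k,i}q^kh_i^k(\beta_i^k-\alpha_i^k)\le C(X)+n\eta E.\qquad\square$$

### EC.1.4. Proof of Theorem 1 and Corollaries 1 and 2

Fix $k$, $i$ and $t$. Whenever $\lambda_i^k(t)>\theta$, the cell containing $t$ is split, and its length drops from $\Delta$ to at most $\lceil\Delta/2\rceil$. Cells never grow, and unit cells have load zero. So this happens in at most $\lceil\log_2H\rceil$ iterations. The average of $\lambda_i^k(t)$ over all iterations is therefore at most

$$\theta+\frac{\nu\lceil\log_2H\rceil}{R}\le2\theta=:\eta .$$

Note that $n\eta(1+2\rho)=\varepsilon<1$.

Let $\bar X$ be the average of the lifts of the $R$ iterates. Inventories are affine in $X$, and $C$ is convex. By Lemma 2, $\bar X$ is balanced, its inventories are at least $-\eta$, and $C(\bar X)\le LB+n\eta E$.

Lemma 3 yields a feasible $X'$ whose support lies in that of $\bar X$. The discretizations are nested, so $X'$ is admissible in Step 4. Using $E\le\rho z_{LP}\le\rho\,UB$, we obtain

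$$(1-n\eta)\,UB\le LB+2n\eta E\le LB+2n\eta\rho\,UB.$$

This is $LB\ge(1-\varepsilon)UB$. Lemma 1 gives $LB\le z_{LP}$.

The loads of one commodity on the cells of one node sum to at most $2\nu$. Each iteration thus adds at most $2nK\nu/\theta$ points. The initial discretization has $O(nK)$ points, and the size bound follows.

In Step 4, inventories change only at release times, deadlines, permitted departure times and the corresponding arrival times. That problem is therefore a linear program of size polynomial in $|\mathcal T|$ and the input length, as is each $\mathrm R(\mathcal T)$. This proves the theorem.

Corollary 1 is the case $\rho=0$, $\nu=1$.

For Corollary 2, the proof of $LB\ge(1-\varepsilon)UB$ used only four facts:

- the discretizations are regular and nested;
- heavily loaded cells are split;
- each iterate is feasible for its relaxation;
- each iterate has value at most $LB$ in (4).

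All four remain true, and $LB\le z^*$ by Lemma 1. Loads are now integers, so each commodity loads at most $2\nu$ cells per node. □

### EC.1.5. Proof of Theorem 2

*Prices.* Write the complete LP with variables $y_{at}\ge0$, and dualize inequalities (1) with optimal multipliers. On each timed arc these multipliers are nonnegative and sum to at most $f_a$. Let $p^k_{at}\ge0$ be the resulting coefficient of $X^k_{at}$, including the flow cost. Then

$$\sum_kp^k_{at}x^k\le G_a(x)\quad\text{for all }x\ge0. \tag{EC.3}$$

By strong duality, $z_{LP}=\sum_kD^k$. Here $D^k$ is the length of a shortest path from $(o^k,e^k)$ to $(d^k,l^k)$ when service arcs have lengths $p^k_{at}$ and unit holding arcs have lengths $q^kh_i^k$.

*Potentials.* Fix a commodity. For $t\in[\alpha_i,\beta_i]$, let $\pi_i(t)$ be the smaller of $D$ and the distance from $(o,e)$ to $(i,t)$. Then $0\le\pi\le D$, $\pi_o(e)=0$ and $\pi_d(l)=D$. Within the windows,

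$$\pi_j(t+\tau_a)-\pi_i(t)\le p_{at}\quad\text{for }a=(i,j),\qquad \pi_i(t+1)-\pi_i(t)\le qh_i .$$

The function $\sigma_i(t)=\pi_i(t)-qh_it$ is therefore nonincreasing. We extend it to all times by keeping it constant on either side of the window. The function $\psi_i(t)=\sigma_i(t)-q\bar ht$ is also nonincreasing, and it drops by at most $D+2q\bar hF$ over $[\alpha_i,\beta_i]$.

*Time points.* Put

$$\gamma=\frac{\varepsilon\,(D+2q\bar hF)}{3n\nu(1+2\rho)}.$$

If $\gamma>0$, divide $[\alpha_i,\beta_i]$ into the maximal intervals on which $\lfloor(\psi_i(\alpha_i)-\psi_i(t))/\gamma\rfloor$ is constant. There are at most $3n\nu(1+2\rho)/\varepsilon+1$ of them. Add their first points to $\mathcal T_i$, together with $\beta_i+1$ if it is less than $H$. If $\gamma=0$, add only $\alpha_i$.

Do this for all commodities and nodes, and add the mandatory points. The resulting discretization is regular and has the stated size.

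Suppose that $\gamma>0$. A cell $[s,s^+)$ that meets $[\alpha_i,\beta_i]$ lies within one of the intervals above. For every $t$ in the cell,

$$\big(\sigma_i(s)-\sigma_i(t)\big)+q\bar h(t-s)\le\gamma,$$

and both terms are nonnegative. A non-unit cell satisfies $s^+-s\le2(s^+-1-s)$. Hence every variable $x_{as}$ with $a=(i,j)$ satisfies

$$\sigma_j(s+\tau_a)\ge\sigma_j(\lfloor s+\tau_a\rfloor_j)-\gamma,\qquad q\bar h(\xi_{as}-s)\le2\gamma. \tag{EC.4}$$

*The bound.* Let $(x,w)$ be feasible for $\mathrm R(\mathcal T)$. By (8), $\sum_{a,s}x_{as}\le n\nu$. The potential inequalities give

$$\sum_{a,s}p_{as}x_{as}\ge\sum_{a=(i,j),\,s}\big(\sigma_j(s+\tau_a)-\sigma_i(s)\big)x_{as}+\sum_iqh_i\Big(\sum_{\mathrm{in}(i)}(s+\tau_a)x_{as}-\sum_{\mathrm{out}(i)}sx_{as}\Big).$$

Along the unit flow in the partial network, the flow-weighted differences of $\sigma$ sum to

$$\sigma_d(l)-\sigma_o(e)=D-\sum_iqh_i\chi_i.$$

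Holding arcs contribute nonpositive amounts to this sum. By (EC.4), the first term on the right of the preceding inequality is therefore at least $D-\sum_iqh_i\chi_i-n\nu\gamma$. By (5) and (EC.4), the second is at least $\sum_iqh_i(\chi_i-w_i)-2n\nu\gamma$. Thus

$$\sum_{a,s}p_{as}x_{as}+\sum_iqh_iw_i\ge D-3n\nu\gamma .$$

This also holds when $\gamma=0$, since then $D=0$. Summing over commodities and using (EC.3) gives

$$z_R^{LP}(\mathcal T)\ge z_{LP}-\frac{\varepsilon\,(z_{LP}+2E)}{1+2\rho}\ge(1-\varepsilon)z_{LP}.\qquad\square$$

### EC.1.6. Proof of Theorem 3

All instances in this proof and the following ones have unit demands and capacities $K$. Inequalities (1) then imply the following.

**(P)** *We have $g_a(x)\ge\max_kx^k$. If $x$ is a 0–1 vector whose commodities have pairwise intersecting windows on $a$, then $g_a(x)\le1$.*

In both parts, every route ends with the same arc $a=(v,d)$, which has $\tau_a=f_a=1$. All other fixed costs and all flow costs are zero. The holding rate is $h\in(0,1]$ at every node except $d$, where it is zero. A *stage with increment $\delta$* consists of two parallel two-arc paths with travel times 2 and $2+\delta$.

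Let $S^k$ be the set of times at which commodity $k$ can depart on $a$ without having waited. If the sets $S^k$ are pairwise disjoint for the commodities in a set $\mathcal K'$ of size $K'$, then every feasible $X$ satisfies

$$\sum_t\max_{k\in\mathcal K'}X^k_{at}+(\text{holding cost of }\mathcal K')\ge1+(K'-1)h. \tag{EC.5}$$

To see this, put $p_t^k=(1-h)/K'+h\mathbf 1[t\in S^k]$. At each time these prices sum to at most 1, so $\max_kX^k_{at}\ge\sum_kp_t^kX^k_{at}$. A path of commodity $k$ either departs on $a$ at a time in $S^k$ or first waits for at least one unit. It therefore pays at least $(1-h)/K'+h$ in price and holding cost. Summing over $\mathcal K'$ gives (EC.5).

*Part (a).* Let $h=5\varepsilon$, and let $M=2^\mu$ be the largest power of two not exceeding $\rho/(20\varepsilon)$. Then $M\ge2$ and $M>\rho/(40\varepsilon)$. Join a common origin to $v$ by $\mu$ stages with increments $2,4,\dots,2^\mu$.

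Form $K/2$ pairs of commodities. Pair $j$ has release times $t_j$ and $t_j+1$ and the common deadline $t_j+2\mu+2M$, where $t_j=j(2\mu+2M+1)$. Its two sets $S^k$ are

$$t_j+2\mu+\{0,2,\dots,2M-2\}\quad\text{and}\quad t_j+2\mu+\{1,3,\dots,2M-1\}.$$

Different pairs occupy disjoint time ranges, so (P) and (EC.5) give $z_{LP}\ge(1+h)K/2$. Moreover, $E\le2MhK\le\rho K/2\le\rho z_{LP}$.

Suppose that $|\mathcal T|\le K\rho/(160\varepsilon)$, which is less than $KM/4$. Then more than half of the pairs have fewer than $M$ points of $\mathcal T_v$ in their time range. For such a pair, some time $t+1$ in the second set is not in $\mathcal T_v$. Send its commodities without waiting, so that they depart on $a$ at times $t$ and $t+1$. These times share a cell, and both windows contain $t+1$. By (P), the projection needs one vehicle for the pair.

Send each remaining pair on one vehicle, with one unit of waiting. Lemma 1 and subadditivity give $z_R(\mathcal T)\le(1+h/2)K/2$. Therefore

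$$\frac{z_R(\mathcal T)}{z_{LP}}\le1-\frac{h}{2(1+h)}\le1-\frac h4<1-\varepsilon.$$

*Part (b).* Take an instance of the NP-complete problem SUBSET SUM (Garey and Johnson 1979), with positive integers $\delta_1,\dots,\delta_\mu$ and target $B\in[0,M)$, where $M=1+\sum_j\delta_j$. Set $h=1$.

Give commodity $k\in[1,K]$ a private chain of $\mu$ stages ending at $v$, with increments $M^k\delta_j$, where $M^k$ denotes the $k$th power. Its release time is $(M^K-M^k)B$, and its deadline is $2\mu+2M^{K+1}$. Then

$$S^k=2\mu+M^KB+\Big\{M^k\Big(\sum_{j\in J}\delta_j-B\Big):J\subseteq[1,\mu]\Big\}.$$

If some subset sums to $B$, all commodities can share one vehicle without waiting, and $z_{LP}=1$.

Otherwise the offsets in braces have absolute values in $[M^k,M^{k+1})$, so the sets $S^k$ are pairwise disjoint. Then (EC.5) gives $z_{LP}\ge K$, and separate vehicles attain this value. The reduction takes polynomial time. □

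### EC.1.7. Proof of Lemma 4

*A family of schedules.* For $b\in\{0,1\}^r$, let $P_b$ be the multilinear polynomial on $\mathbb F_p^m$ with $P_b(\zeta_j)=b_j$ for $j\le r$. On each line $\ell$ of each layer, select the polynomial $Q(t)=P_b(\ell(t))$. It has degree at most $m$. In layers $j$ and $r+j$ it is a label with bit $b_j$.

For $v\in V$, all selected labels on the lines $\ell_j(v)$ take the value $P_b(v)$ at $v_1$. They form a route, whose travel time is $\Theta$ by (9). Sending every commodity along its route without waiting is therefore feasible.

In this schedule, the departure time of $(v,e)$ in each layer does not depend on $v$. In layer $r+1$ it equals

$$e+r\Big(3r+1+\sum_{j=1}^r2^{j-1}b_j\Big).$$

As $e$ ranges over $[0,r)$, these times form a block of $r$ consecutive integers. The $2^r$ blocks are pairwise disjoint. Since $|\mathcal T|<2^r$, we can choose $b$ so that its block contains no time point. All departures on each selected arc of layer $r+1$ then lie in one cell.

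*The windows overlap.* Consider a commodity $(v,e)$ on such an arc. Because $v_1\notin\{0,1\}$, each layer has a label of degree at most 1 with any prescribed bit and any prescribed value at $v_1$.

Using bit 0 in the first $r$ layers, the commodity reaches the arc at time $e+r(3r+1)<r(3r+2)$. Using bit 1 in layers $r+2,\dots,2r$, it needs at most $3r^2$ time units from the tail of the arc to $d_v$. Its window thus ends no earlier than $\Theta-3r^2\ge r(3r+2)$. So all windows on the arc contain the time $r(3r+2)$.

*Cost.* By (P), the projection uses one vehicle on each of the $L$ selected arcs of layer $r+1$. On each of the other $(2r-1)L$ selected arcs it uses at most $r$ vehicles, one for each value of $e$. Lemma 1 gives

$$z_R(\mathcal T)\le L+\frac{(2r-1)Lr}{2r^3}<\Big(1+\frac1r\Big)L.\qquad\square$$

### EC.1.8. Proof of Lemma 5

For each line $\ell$ of layer $r+1$, pick a point $v\in V$ on it. Commodity $(v,0)$ sends one unit of flow across the arcs $(r+1,\ell,\cdot)$. By (P), these arcs incur a fixed cost of at least 1. Summing over the lines gives $z_{LP}\ge L$.

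Now suppose that an integer solution costs less than $rL/2$. Each label arc that it uses costs at least $1/(2r^3)$, so it uses fewer than $r^4L$ of them. For $j\le r$ and a line $\ell$ of layer $j$, let $\Gamma(j,\ell)$ be the set of labels $Q$ such that the solution uses $(j,\ell,Q)$ or $(r+j,\ell,Q)$. Then

$$\sum_{j,\ell}|\Gamma(j,\ell)|<r^4L .$$

Call $(j,\ell)$ *crowded* if $|\Gamma(j,\ell)|>4r^4$. Call $v\in V$ *bad* if, for some $j\le r$, one of the following holds:

- (i) the pair $(j,\ell_j(v))$ is crowded;
- (ii) it is not crowded, and two distinct polynomials in $\Gamma(j,\ell_j(v))$ agree at $v_1$.

There are fewer than $L/4$ crowded pairs. Hence fewer than $(p-2)L/4=|V|/4$ points satisfy (i).

Two distinct polynomials of degree at most $m$ agree at no more than $m$ arguments, and distinct points of a line have distinct first coordinates. The number of points satisfying (ii) is therefore at most

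$$\sum_{(j,\ell)\text{ not crowded}}m\binom{|\Gamma(j,\ell)|}{2}\le2mr^4\sum_{j,\ell}|\Gamma(j,\ell)|<2mr^8L\le\frac{|V|}{4}.$$

So more than half of the points of $V$ are not bad.

Let $v$ be such a point, and let $Q_1,\dots,Q_{2r}$ be the route of a commodity $(v,e)$. For each $j\le r$, both $Q_j$ and $Q_{r+j}$ belong to $\Gamma(j,\ell_j(v))$, and they agree at $v_1$. They are therefore equal and have the same bit. By (9), the route takes exactly $\Theta$ time units, so the commodity never waits.

All travel times are multiples of $r$. Every departure time of $(v,e)$ is thus congruent to $e$ modulo $r$. The $r$ commodities $(v,0),\dots,(v,r-1)$ must then use $r$ different vehicles on the arcs $(r+1,\ell_{r+1}(v),\cdot)$.

Each line contains $p-2$ points of $V$, so the points that are not bad lie on more than $L/2$ lines of layer $r+1$. The solution therefore costs more than $rL/2$, a contradiction. □

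### EC.1.9. Proof of Theorem 4

Lemmas 4 and 5 give

$$z_R(\mathcal T)\le\Big(1+\frac1r\Big)z_{LP},\qquad z_R(\mathcal T)\le\frac2r\Big(1+\frac1r\Big)z^*\le\frac3r\,z^*.$$

The network is layered, and hence acyclic. It has at most $2rp^{2m}$ label arcs, at most $2p$ connectors per label arc, and at most $rp^m$ commodities. Every number has $O(r+m^2)$ bits, and $p=2^{O(m)}$. The encoding length $S$ is therefore $2^{O(m^2)}$, which gives $r\ge2^{c\sqrt{\log S}}$ for a constant $c>0$.

To remove the route restrictions, give each commodity a flow cost of $rL$ on every arc that it was not allowed to use. Windows can only widen, so Lemma 4 still holds. An integer solution that uses such an arc costs at least $rL$. In the LP argument, flow that avoids the arcs of its line pays at least 1 per unit in flow cost. So Lemma 5 holds as well.

Finally, the cost bound in Lemma 4 is strict and involves only finitely many schedules. All zero fixed and flow costs can therefore be replaced by a sufficiently small positive number. □
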